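# A Cubically Convergent Iterative Geometric Mean Decomposition Algorithm for MIMO Communications Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative geometric mean decomposition (IGMD) of Chen and Yang equalizes the diagonal of a $K\times K$ triangular factor by sweeps of planar rotations, without extracting $K$th roots. Their convergence theorem gives no rate, and their three constructions converge only linearly in the worst case. We allow the two-variable mapping that controls the rotations to depend on the stage and, during a start-up phase, on the iteration. Each of our mappings costs $O(\log K)$ arithmetic operations and square roots. In exact arithmetic, any positive initial diagonal whose entries differ by a factor of at most $\kappa\ge3$ reaches logarithmic error $\varepsilon\le1/3$ within
$$K+O(K^{2/3})+\log_2\ln\kappa+\log_3\ln(1/\varepsilon)$$
iterations. We also prove two lower bounds. Every IGMD needs $K-1$ iterations in the worst case once $\varepsilon<(\ln\kappa)/K$, so the leading constant is sharp. For fixed $K$ not a power of two, mappings of bounded cost need a number of iterations of order at least $\log\log(\kappa/\varepsilon)$.

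## I. Introduction

The geometric mean decomposition (GMD) writes a channel matrix of rank $K$ as $\mathbf H=\mathbf Q\mathbf R\mathbf S^{\mathrm H}$. Here $\mathbf Q$ and $\mathbf S$ are semi-unitary, $\mathbf R$ is upper triangular, and each diagonal entry of $\mathbf R$ is the geometric mean $\bar\sigma$ of the positive singular values [1], [2]. Together with decision feedback or Tomlinson–Harashima precoding, it turns a multiple-input-multiple-output (MIMO) channel into subchannels of equal gain [3].

The direct GMD algorithm begins by computing $\bar\sigma$, which is a $K$th root. Chen and Yang [4] (see also the journal version [5]) avoid this step. Their IGMD repeatedly replaces adjacent diagonal entries $(z_1,z_2)$ by $(\Omega,z_1z_2/\Omega)$, where $\Omega=\Omega(z_1,z_2)$. The main result of [4] is that the diagonal converges to $\bar\sigma\mathbf 1$ if $\Omega$ is continuous and
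$$\Omega+\frac{z_1z_2}{\Omega}\le z_1+z_2,\quad\text{with equality exactly when }z_1=z_2. \tag{1}$$
The arithmetic, geometric and harmonic means all qualify. The analysis of their speed is left open in [4].

Results on linear iterations indicate what to expect. In logarithmic coordinates, the linearized IGMD is periodic gossip on a path [6], or equivalently successive over-relaxation (SOR) [7]. Equal weights cost $\Theta(K^2)$ iterations per digit of accuracy, and the best common weight costs $\Theta(K)$ per digit. Stage-dependent parameters can make tridiagonal SOR nilpotent [8]. The corresponding mappings $z_1^{1/(k+1)}z_2^{k/(k+1)}$ finish in $K-1$ iterations, but they require roots of every order up to $K$. Pairwise averaging with equal weights can terminate for all inputs only if $K$ is a power of two [9]; for GMD algorithms that exploit such dimensions, see [10]. We know of no earlier superlinear IGMD for general $K$ that uses only arithmetic and square roots.

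In this correspondence we construct one. After a single start-up of $K+O(K^{2/3})$ iterations, the error bound no longer depends on $K$, and the guaranteed number of digits eventually triples in every iteration. The start-up places the diagonal exactly on a certain curve. On this curve, the ratio of two suitable neighbouring entries reveals the global error, so that purely local updates can jointly carry out a step of Halley's classical root iteration [11]. The start-up is related to exact droplet mixing [12], and one of our lower bounds adapts the separation-bound method of [13].

*Notations:* Boldface letters denote vectors and matrices, $\mathbf 1$ is the all-ones vector, and $\mathbf e_i$ is the $i$th unit vector. A number is *dyadic* if it is an integer divided by a power of two. An *operation* is one of $+,-,\times,\div,\sqrt{\ }$ on real numbers. The *cost* of a mapping is the number of operations used to evaluate it from its arguments and the constant $1$. Constants in $O(\cdot)$ are absolute. Throughout, $\kappa\ge3$, $0<\varepsilon\le1/3$, and arithmetic is exact.

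## II. Proposed Iterative Geometric Mean Decomposition Algorithm

**Initialization:** Take any factorization $\mathbf H=\mathbf Q\mathbf R\mathbf S^{\mathrm H}$ with $\mathbf Q,\mathbf S$ semi-unitary and $\mathbf R\in\mathbb C^{K\times K}$ upper triangular with positive diagonal $\mathbf r^{[0]}$. The singular value decomposition is one choice. The *spread* of $\mathbf r^{[0]}$ is the ratio of its largest entry to its smallest.

**Iteration:** Iteration $\ell=1,2,\dots$ consists of the stages $k=1,\dots,K-1$, in this order. Stage $k$ applies $2\times2$ unitary transformations to rows and columns $k,k+1$ of $\mathbf R$ and absorbs them into $\mathbf Q$ and $\mathbf S$. It keeps $\mathbf R$ triangular and replaces $(z_1,z_2)=(r_k,r_{k+1})$ by
$$\left(\Omega_{\ell,k}(z_1,z_2),\ \frac{z_1z_2}{\Omega_{\ell,k}(z_1,z_2)}\right). \tag{2}$$

The only change from [4] is that $\Omega$ carries indices. A mapping still sees just two diagonal entries and has no memory.

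We call a mapping *admissible* if $\min(z_1,z_2)\le\Omega\le\max(z_1,z_2)$. The transformations in (2) exist exactly when $\Omega$ lies between the singular values of the $2\times2$ block [1], [4]. These singular values enclose $z_1,z_2$, and equal them when the block is diagonal. Thus admissibility is precisely the condition for (2) to be always realizable.

An admissible mapping is *strict* if both inequalities are strict for $z_1\ne z_2$. This is condition (1), because
$$\Omega+z_1z_2/\Omega-z_1-z_2=(\Omega-z_1)(\Omega-z_2)/\Omega .$$

We work with the coordinates
$$y_k=\ln(r_k/\bar\sigma),\qquad Y_k=y_1+\dots+y_k,\qquad Y_0=Y_K=0 .$$
The error $E_\ell$ is the value of $\|\mathbf y\|_\infty$ after $\ell$ iterations. An admissible stage never increases $\|\mathbf y\|_\infty$.

**Layers:** Assign the time $t=2\ell+k-K$ to stage $k$ of iteration $\ell$. If two stages share a diagonal entry, the one executed first has the smaller time. Executing the stages in order of time therefore gives the same diagonal.

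Stages with $t\le0$ will be idle, meaning $\Omega=z_1$. For $t\ge1$, the stages of time $t$ form a *layer*, which acts on all the disjoint pairs $(k,k+1)$ with $k\equiv t+K\pmod 2$. Layers are alternately *odd* and *even*, according to the parity of $k$. Since $\ell=(t+K-k)/2$,
$$\text{layers }1,\dots,D\text{ lie within the first }\lfloor (D+K-1)/2\rfloor\text{ iterations}. \tag{3}$$
Those iterations may also contain stages of later time, but such stages cannot increase the error. It is thus enough to design the algorithm layer by layer.

## III. Design of the Mappings $\Omega_{\ell,k}$

Our main result is the following.

**Proposition 1.** *For every $K\ge2$ there are an integer $L_K\le3K$ with $L_K\le K+O(K^{2/3})$ and admissible mappings $\Omega_{\ell,k}$, determined by $K,\ell,k$ alone, with these properties.*

1. *Each mapping has cost $O(\log K)$.*
2. *For $\ell>L_K$, the mapping $\Omega_{\ell,k}=\Omega_k$ is independent of $\ell$, is continuous, and satisfies (1).*
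3. *For every initial diagonal of spread at most $\kappa$, we have $E_\ell\le\varepsilon$ whenever*
$$\ell\ge L_K+\lceil\log_2\ln\kappa\rceil+\lceil\log_3\ln(1/\varepsilon)\rceil. \tag{4}$$

*In particular, the diagonal converges with R-order at least three.*

We first collect some elementary procedures. We then construct the mappings $\Omega_k$ and the start-up, and finish the proof in Section III-D.

### A. Elementary procedures

A *dyadic stage* uses $\Omega=z_2(z_1/z_2)^\mu$, where $\mu\in[0,1]$ is dyadic with denominator $K^{O(1)}$. It is admissible, and repeated square roots and squarings evaluate it at cost $O(\log K)$. It acts linearly:
$$(y_k,y_{k+1})\mapsto\big(\mu y_k+(1-\mu)y_{k+1},\ (1-\mu)y_k+\mu y_{k+1}\big).$$
The values $\mu=1,0,\frac12$ give an idle stage, a swap and an average. In the rest of this section, "entries" are entries of $\mathbf y$.

**Lemma 1.** *Dyadic stages can perform the following tasks on consecutive entries, starting from a layer of either parity. Tasks on disjoint intervals can run simultaneously.*

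*(a) Any permutation of $n$ entries, in $n$ layers.*

*(b) Any permutation that moves each entry by at most $\Delta$ positions, in $8\Delta$ layers.*

*(c) A merge of size $n$, which turns $n$ copies of $a$ followed by $n$ copies of $b$ into $2n$ copies of $(a+b)/2$, in $n+1$ layers.*

*(d) The replacement of $2^p$ entries by their average, in $2^p-1+p$ layers.*

*Proof.* (a) Label the entries by their destinations and apply odd–even transposition sort [14].

(b) Using (a), sort the labels within consecutive segments of length $4\Delta$. Then sort within the segments shifted by $2\Delta$. For each $c$, the labels at most $c$ initially occupy every position up to $c-\Delta$ and none beyond $c+\Delta$. Sorting a segment preserves this property. The window $(c-\Delta,c+\Delta]$ lies inside one segment in one of the two rounds. From then on, these labels occupy the first $c$ positions.

(c) Wait one layer if parity requires it. In layer $i=1,\dots,n$, act on the pairs beginning at $n-i+1,n-i+3,\dots,n+i-1$. Swapping for $i<n$ produces $a,b,a,b,\dots$, and averaging for $i=n$ completes the merge.

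(d) Apply simultaneous merges of sizes $1,2,\dots,2^{p-1}$ in turn. ∎

If $K$ is a power of two, (d) and (3) give $\mathbf y=\mathbf 0$ within $K+\log_2K$ iterations. Proposition 1 then holds with $\Omega_k=\sqrt{z_1z_2}$. From now on we assume
$$A<K<B=2A,\qquad A\text{ a power of two}.$$

### B. An invariant curve

Let $m=\lfloor(K-1)/2\rfloor$ and $\nu=K-2m\in\{1,2\}$. For $j\le m$, block $j$ consists of positions $2j-1$ and $2j$. Block $m+1$ consists of the last $\nu$ positions. Put
$$n_j=(-1)^j/\nu\quad(1\le j\le m+1),\qquad\text{except that }n_{m+1}=0\text{ if }4\mid K .$$
For real $v$, let $\mathbf y(v)$ be the vector equal to $(1/K+n_j)v$ on block $j$.

For $j\le m$, put $N_j=-2(n_1+\dots+n_j)$. This is the integer $2/\nu$ for odd $j$ and $0$ for even $j$. Checking the four residues of $K$ modulo $4$ gives
$$-N_m+\nu n_{m+1}=-1. \tag{5}$$
Hence $\mathbf y(v)$ has sum zero. For $1\le j\le m$ it satisfies
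$$Y_{2j}=s_jv,\qquad y_{2j}-y_{2j+1}=d_jv, \tag{6}$$
where
$$s_j=\frac{2j}K-N_j,\qquad d_j=n_j-n_{j+1}.$$
It is the only zero-sum vector that is constant on blocks and has these sums $Y_{2j}$.

The number $Ks_j$ is an integer, and $|s_j|<2$. Also $d_j=2(-1)^j/\nu$, except that $d_m=-1/2$ if $4\mid K$. Consequently
$$\frac{s_j}{d_j}=\begin{cases}4/K,& j=m\text{ and }4\mid K,\\ \nu j/K,& j\text{ even},\\ 1-\nu j/K,&\text{otherwise}.\end{cases} \tag{7}$$
In the first case $K\ge12$, so all these ratios lie in $(0,1)$. The alternating signs in $n_j$ were chosen to achieve this.

With $\gamma=1-K/B\in(0,\frac12)$, define
$$\varphi(u)=u^{-1/B}\,\frac{(K-1)u^\gamma+K+1}{(K+1)u^\gamma+K-1}.$$
This is a dyadic approximation of $u^{-1/K}$ followed by one Halley correction. The stationary mappings are
$$\Omega_{2j-1}(z_1,z_2)=\sqrt{z_1z_2},\qquad \Omega_{2j}(z_1,z_2)=z_1\,\varphi\big((z_1/z_2)^{1/d_j}\big)^{Ks_j}. \tag{8}$$
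They are continuous. They have cost $O(\log K)$, because $B<2K$ is a power of two, $|1/d_j|\in\{\frac12,1,2\}$, and $|Ks_j|<2K$.

**Lemma 2.** *The mappings (8) are strict. With these mappings, an even layer followed by an odd layer sends $\mathbf y(v)$ to $\mathbf y(\psi(v))$, where $\psi(v)=v+K\ln\varphi(e^v)$. Moreover, $\psi(0)=0$ and*
$$0\le\frac{\psi(v)}v\le\min\Big\{\frac12,\frac{v^2}{96}\Big\}\qquad(v\ne0). \tag{9}$$

*Proof.* Substitution gives $\psi(v)=\chi(\gamma v)$, where
$$\chi(x)=x-2K\operatorname{artanh}(\tau/K),\qquad \tau=\tanh(x/2).$$
We have $\chi(0)=0$ and
$$0\le\chi'(x)=\frac{\tau^2(1-K^{-2})}{1-\tau^2K^{-2}}\le\tau^2\le\min\{1,x^2/4\}.$$
Thus $0\le\chi(x)/x\le\min\{1,x^2/12\}$, and (9) follows from $\gamma<\frac12$.

For arbitrary $z_1\ne z_2$, put $v=\ln(z_1/z_2)/d_j$. Then
$$\ln\frac{\Omega_{2j}(z_1,z_2)}{z_1}=s_j\big(\psi(v)-v\big)=\frac{s_j}{d_j}\Big(1-\frac{\psi(v)}v\Big)\ln\frac{z_2}{z_1}. \tag{10}$$
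By (7) and (9), the coefficient of $\ln(z_2/z_1)$ lies in $(0,1)$. So $\Omega_{2j}$ is strict, as is the geometric mean.

At the point $\mathbf y(v)$, every even stage recovers the same $v$, by (6). By (10), the even layer changes $Y_{2j}$ from $s_jv$ to $s_j\psi(v)$. The odd layer preserves these sums and makes the vector constant on blocks. The result is $\mathbf y(\psi(v))$. ∎

### C. Reaching the curve exactly

A *start-up* is a sequence of layers of dyadic stages, depending only on $K$, that sends every initial vector of spread at most $\kappa$ to some $\mathbf y(v)$ with $|v|\le\ln\kappa$. We give one construction for all $K$ and a shorter one for large $K$.

**Lemma 3.** *There is a start-up with at most $5K$ layers.*

*Proof.* **Step 1: two values.** Put $\rho=K-A<A$. Average the first $A$ entries, and then the last $A$ entries. The result is $\rho$ copies of some value $a$ followed by $A$ copies of some value $b$.

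Let $i$ be minimal with $P=2^i\rho\ge K/2$. Then $1\le i\le\log_2A$ and $P<K$. Equality $P=K/2$ would give $A=(2^{i+1}-1)\rho$, which is impossible for a power of two. Hence
$$\theta=2P/K\in(1,2).$$
Write $\mathbf y=b\mathbf 1+\lambda\mathbf c$, where $\lambda=(a-b)/2^i$ and $\mathbf c=(2^i,\dots,2^i,0,\dots,0)$ has sum $P$. Since $\mathbf y$ has sum zero, $b=-\lambda P/K$. Dyadic stages are linear and fix $\mathbf 1$, so it suffices to follow $\mathbf c$.

**Step 2: an evenly spread pattern.** Put $P_0=0$. For $1\le j\le m$, put $P_j=\lfloor j\theta\rfloor+1$ and $p_j=P_j-P_{j-1}\in\{1,2\}$. Then
$$P_{j-1}+\frac1K\le j\theta\le P_j-\frac1K, \tag{11}$$
because $P_{j-1}<j\theta<P_j$ and $Kj\theta$ is an integer. Also $P_m=P$ for odd $K$, and $P_m=P-1$ for even $K$. Consider the vector
$$(0,p_1,0,p_2,0,\dots,p_m,0),\quad\text{followed by an entry }1\text{ if }K\text{ is even}. \tag{12}$$
It has sum $P$ and exactly $\lfloor K/2\rfloor$ nonzero entries, each equal to $1$ or $2$.

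The $i-1$ merges of sizes $\rho,2\rho,\dots,2^{i-2}\rho$ turn $\mathbf c$ into $P/2$ twos followed by zeros. Let $q=\lfloor K/2\rfloor-P/2$, so that $0\le q\le P/2$. Merge the last $q$ twos with the next $q$ zeros. The resulting vector has entries in $\{0,1,2\}$, sum $P$, and $\lfloor K/2\rfloor$ nonzero entries. One permutation therefore turns it into (12).

**Step 3: exact partial sums.** Put
$$\alpha=\frac{\lceil2B^2P/K\rceil}{2B^2},\qquad\beta=K\alpha-P\in\Big[0,\frac1{2K}\Big),$$
$$C_j=j\theta+s_j\beta=2j\alpha-N_j\beta .$$
Each $C_j$ is a multiple of $1/(2B^2)$. By (11) and $|s_j|<2$, it lies in $[P_{j-1},P_j]$.

Apply an even layer in which stage $2j$ has the dyadic weight $\mu=(C_j-P_{j-1})/p_j$. The first $2j$ entries of $\mathbf c$ then sum to $C_j$, so
$$Y_{2j}=\lambda(C_j-j\theta)=s_j\lambda\beta .$$
An odd layer of averages now gives $\mathbf y(\lambda\beta)$, and $|\lambda\beta|\le|a-b|\le\ln\kappa$.

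**Layer count.** Write $p=\log_2A\le K/2$. Step 1 takes $2(A-1+p)$ layers. The merges take at most
$$(P/2-\rho+i-1)+(q+1)\le K/2+p-1$$
layers, and the permutation takes $K$. Step 3 takes at most $3$, including a wait for parity. The total is at most $2A+3K/2+3p\le5K$. ∎

The second construction uses only one permutation of the whole vector. All its other work is local.

**Lemma 4.** *For all sufficiently large $K$ there is a start-up with $K+O(K^{2/3})$ layers.*

*Proof.* Let $Z$ be the power of two in $[K^{2/3},2K^{2/3})$. Put $W=4Z$ and $M=\lfloor K/Z\rfloor\le K^{1/3}$.

**Step 1: few values.** Average the first $2Z$ entries. Then average each of the last $M-1$ runs of $Z$ entries. The first $K-(M-1)Z\in[Z,2Z)$ entries keep their common value. After these $O(W)$ layers, the vector consists of values $\xi_1,\dots,\xi_M$, not necessarily distinct, with known multiplicities $K\pi_i\ge Z$. We have $\boldsymbol\pi^{\mathrm T}\boldsymbol\xi=0$.

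Give each copy of $\xi_i$ the *composition* $\mathbf e_i\in\mathbb R^M$, and let later stages act linearly on compositions. An entry of composition $\mathbf a$ has value $\mathbf a^{\mathrm T}\boldsymbol\xi$. The sum of all compositions always equals $K\boldsymbol\pi$.

**Step 2: dyadic targets.** Round $\pi_2,\dots,\pi_M$ down to multiples $\alpha_2,\dots,\alpha_M$ of $B^{-4}$, and choose $\alpha_1$ so that $\sum_i\alpha_i=1$. The vector $\boldsymbol\beta=K(\boldsymbol\alpha-\boldsymbol\pi)$ is dyadic, has sum zero, and satisfies $\|\boldsymbol\beta\|_\infty\le K^{-2}$. With $v=\boldsymbol\beta^{\mathrm T}\boldsymbol\xi$, we have $|v|\le\ln\kappa$ and
$$(\boldsymbol\alpha+n_j\boldsymbol\beta)^{\mathrm T}\boldsymbol\xi=(1/K+n_j)v .$$
It therefore suffices to give each entry of block $j$ the composition $\boldsymbol\alpha+n_j\boldsymbol\beta$.

Each of these targets is within $2K^{-2}$ of $\boldsymbol\pi$ in every component. By (5), the targets of all $K$ positions sum to $K\boldsymbol\alpha-\boldsymbol\beta=K\boldsymbol\pi$. They are of three types $-,+,0$, according to the sign of $n_j$. The numbers of positions of these types are $k_\pm=K/2+O(1)$ and $k_0\le2$.

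**Step 3: groups.** Starting from the left, mark consecutive groups of $W$ positions. Take $\lceil k_-/W\rceil-4$ groups of type $-$, $\lceil k_+/W\rceil$ of type $+$, and $\lceil k_0/W\rceil$ of type $0$. Alternate the types $-$ and $+$ as long as possible, and put the $O(1)$ remaining groups last. The number $J$ of groups satisfies $W\le K-JW\le4W$. The remaining positions form group $J+1$.

For $g\le J$, let $\mathbf a_g$ be $W$ times the target composition of the type of group $g$. Let $\mathbf a_{J+1}=K\boldsymbol\pi-\sum_{g\le J}\mathbf a_g$. For every $g\le J+1$, the components of $\mathbf a_g$ sum to the size of group $g$, and each is at least
$$WZ/K-2/K\ge4M-1\ge2M. \tag{13}$$

**Step 4: giving group $g$ the total composition $\mathbf a_g$.** For $g\le J$ and $2\le i\le M$, let $f_{g,i}$ be the fractional part of the $i$th component of $\mathbf a_1+\dots+\mathbf a_g$. A dyadic stage turns a pair $(\mathbf e_i,\mathbf e_1)$ into
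$$f_{g,i}\mathbf e_i+(1-f_{g,i})\mathbf e_1\qquad\text{and}\qquad(1-f_{g,i})\mathbf e_i+f_{g,i}\mathbf e_1 .$$
Assign the first of these mixed entries to group $g$ and the second to group $g+1$. Each group is assigned at most $2(M-1)$ mixed entries.

Subtract their compositions from $\mathbf a_g$. Components $2,\dots,M$ of the remainder are integers, by the choice of the $f_{g,i}$ and the integrality of $K\boldsymbol\pi$. Component $1$ is then an integer too, because the components sum to an integer. By (13), all components are nonnegative. Summed over all groups, the remainders equal $K\boldsymbol\pi$ minus the compositions of the pairs. Hence enough entries exist to form the pairs, and the unpaired entries supply the remainders exactly.

One permutation, taking $K$ layers, sends the unpaired entries to their groups. It also places the $M-1$ pairs of index $g$ side by side in the $2(M-1)$ positions centred on the boundary between groups $g$ and $g+1$. These windows are disjoint. Mix the pairs, and permute each window so that its entries reach their assigned groups. This takes $O(M)$ layers.

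Now average each of the groups $1,\dots,J$, in $O(W)$ layers. Every entry of these groups has exactly the target composition of its type.

**Step 5: the surplus and the final order.** From groups $1,\dots,J$, keep the leftmost $k_--4W$ entries of type $-$, the leftmost $k_+$ of type $+$, and the leftmost $k_0$ of type $0$. The other $4W$ entries of the vector all lie in the last $O(W)$ positions. Since the targets sum to $K\boldsymbol\pi$, the total composition of these entries is $4W$ times the target of type $-$. Gather them at the right end and average them. This takes $O(W)$ layers, as $4W$ is a power of two.

The vector is now a permutation of $\mathbf y(v)$. In both vectors, the $i$th entry of either type $\pm$ is at position $2i+O(W)$, and the entries of type $0$ are within $O(W)$ of the right end. Lemma 1(b) completes the start-up in $O(W)$ further layers. ∎

### D. Proof of Proposition 1

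Use the shorter of the available start-ups, and append an idle layer if necessary so that the next layer is even. Its length $D_0$ satisfies $D_0\le5K+1$ and $D_0\le K+O(K^{2/3})$. Use the mappings (8) in all later layers, and put
$$L_K=\lfloor(D_0+K-1)/2\rfloor .$$
The bounds on $L_K$ are immediate. Properties 1 and 2 follow from the cost estimates above, (3) and Lemma 2.

After $D_0+2q$ layers the vector is $\mathbf y(v_q)$, where $v_{q+1}=\psi(v_q)$ and $|v_0|\le\ln\kappa$. By (3),
$$E_{L_K+q}\le\|\mathbf y(v_q)\|_\infty\le\tfrac43|v_q| .$$
The first bound in (9) gives $|v_{q_1}|\le1$ for $q_1=\lceil\log_2\ln\kappa\rceil$. The second gives $|v_{q+1}|/\sqrt{96}\le(|v_q|/\sqrt{96})^3$. Since $\sqrt{96}>e^2$, for $q\ge1$ we obtain
$$|v_{q_1+q}|\le 96^{(1-3^q)/2}\le e^{2-2\cdot3^q}\le e^{-1}e^{-3^q}.$$
Thus $E_{L_K+q_1+q}\le\exp(-3^q)$. Taking $q=\lceil\log_3\ln(1/\varepsilon)\rceil\ge1$ proves (4). ∎

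## IV. Optimality and Comparison Results

The next result covers all admissible mappings, including those that depend on $\ell,k,K,\kappa$ and $\varepsilon$.

**Proposition 2.** *Suppose that $\ell$ iterations with admissible mappings give $E_\ell\le\varepsilon$ for every initial diagonal of spread at most $\kappa$.*

*(a) Then $\ell\ge K(1-\varepsilon/\ln\kappa)-1$. In particular, $\ell\ge K-1$ if $\varepsilon<(\ln\kappa)/K$.*

*(b) If $K$ is not a power of two and each mapping has cost at most $n\ge1$, with comparisons and branching free, then*
$$\ell\ge\frac{\log_2\ln(\kappa/\varepsilon)-\log_2(8K)}{2n(K-1)} .$$

*Proof.* (a) We may assume $\ell\le K-2$. Let $\mathbf r^{[0]}$ consist of $\ell+1$ ones followed by entries equal to $\kappa$. Each iteration shortens the leading run of ones by at most one, so $r_1=1$ at the end. Hence $\varepsilon\ge\ln\bar\sigma=(K-\ell-1)(\ln\kappa)/K$.

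(b) Put $T=n(K-1)\ell$ and $G=4^{4^T}$. Start from $\mathbf r^{[0]}=(x,1,\dots,1)$ with $1\le x\le\kappa$. The final first entry $f$ is computed from $1$ and $x$ by at most $T$ operations, and $|\ln(f/x^{1/K})|\le\varepsilon$. All computed numbers lie in a tower $\mathbb F$ of quadratic extensions of $\mathbb Q(x)$. Its degree $\delta\le2^T$ is a power of two.

Following [13], represent each computed number as $U/V$, with $U,V\in\mathbb F$ integral over $\mathbb Z[x]$ and $V\neq0$. Use the usual rules for fractions, together with $\sqrt{U/V}=\pm\sqrt{UV}/V$. Consider any embedding $\mathbb F\to\mathbb C$ under which $x$ has modulus at most $2$. A common bound $\Gamma$ on the moduli of all numerators and denominators starts at $2$, and one operation raises it to at most $2\Gamma^2$. For the final representation $f=U/V$ we may therefore take $2\Gamma=4^{2^T}$. Thus
$$(2\Gamma)^\delta\le G. \tag{14}$$

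*Dependence on $\varepsilon$.* Take $x=2$. The degree $K$ of $2^{1/K}$ does not divide $\delta$, so $U^K-2V^K$ is a nonzero algebraic integer. Its norm has modulus at least $1$, and its conjugates have modulus at most $3\Gamma^K$. By (14),
$$G^{-K}\le(3\Gamma^K)^{-\delta}\le|f^K-2|\le2(e^{K\varepsilon}-1)\le4^K\varepsilon .$$
It follows that $\ln(1/\varepsilon)\le3K4^T$.

*Dependence on $\kappa$.* Take $x\in[\kappa/2,\kappa]$ transcendental. Let $X$ be an indeterminate. The norm of $VX-U$ from $\mathbb F$ to $\mathbb Q(x)$ is a nonzero polynomial
$$\Pi(x,X)=\sum_{i,j}c_{ij}x^iX^j,\qquad 0\le j\le\delta,$$
with $\Pi(x,f)=0$. The $c_{ij}$ are integers, because $\mathbb Z[x]$ is integrally closed. By (14), $|\Pi|\le G$ whenever both arguments have modulus one and the first is transcendental. Continuity and Cauchy's estimate give $|c_{ij}|\le G$.

Extend the degree valuation of $\mathbb Q(x)$ to an algebraic closure. Each root of $\Pi(x,\cdot)$ lies in a tower of quadratic extensions, so its degree in $x$ is dyadic. If two nonzero terms of $\Pi$ both maximized $i+j/K$, the Newton polygon would give a root of degree $1/K$, which is not dyadic. Hence exactly one nonzero term maximizes $Ki+j$.

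Put $z=x^{1/K}$ and $f=\eta z$, so that $\frac12\le\eta\le2$. Then
$$\sum_{i,j}c_{ij}\eta^jz^{Ki+j}=0 .$$
Regard the left side as a polynomial in $z$, with $\eta$ fixed. Its leading coefficient has modulus at least $2^{-\delta}$, and its other coefficients have modulus at most $2^{\delta+1}G$. Cauchy's bound on roots gives $z\le1+2\cdot4^\delta G\le G^3$. Therefore $\kappa/2\le G^{3K}$, and $\ln\kappa\le5K4^T$.

Adding the two estimates gives $\ln(\kappa/\varepsilon)\le8K4^T$, which is the claim. ∎

Propositions 1 and 2 determine the least worst-case number of iterations in two regimes:

- If $K\to\infty$ with $\varepsilon/\ln\kappa\to0$ and $\log\ln(\kappa/\varepsilon)=o(K)$, it is $(1+o(1))K$.
- If $K$ is fixed and not a power of two, and the mappings obey a fixed, sufficiently large cost bound, it is $\Theta(\log\log(\kappa/\varepsilon))$ as $\kappa/\varepsilon\to\infty$. The constants here depend on $K$ and on the cost bound.

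For comparison, we record the speed of the original algorithm, which follows from classical SOR theory. Its *convergence factor* is the supremum of $\limsup_\ell E_\ell^{1/\ell}$ over the orbits that converge to $\bar\sigma\mathbf 1$.

**Proposition 3.** *Let $K\ge3$, and let all stages use one admissible mapping $\Omega$ that is differentiable at $(\bar\sigma,\bar\sigma)$, with $w=\partial_2\Omega(\bar\sigma,\bar\sigma)\in(0,1)$. Then the convergence factor is at least*
$$\frac{1-\sin(\pi/K)}{1+\sin(\pi/K)} .$$
*If $\Omega$ is symmetric, as the arithmetic, geometric and harmonic means are, the factor equals $\cos^2(\pi/K)$.*

*Proof.* Since $\Omega(z,z)=z$, the linearization of stage $k$ is
$$Y_k\mapsto(1-2w)Y_k+w(Y_{k-1}+Y_{k+1}).$$
The Jacobian of one iteration is thus the SOR matrix with parameter $2w$ for $\operatorname{tridiag}(-1,2,-1)$ of order $K-1$. The associated Jacobi matrix has spectral radius $\cos(\pi/K)$.

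By Young's theorem [7], the SOR spectral radius is below $1$ for $0<w<1$. It equals $\cos^2(\pi/K)$ at $w=\frac12$, and its minimum over $w$ is the stated quotient. At a fixed point where the Jacobian has spectral radius below $1$, the convergence factor equals that radius [15, Theorem 10.1.4]. Finally, symmetry forces $w=\frac12$. ∎

As an illustration, take $K=7$, the dimension simulated in [4]. Here
$$\varphi(u)=\frac{3\zeta+4}{\zeta(4\zeta+3)},\qquad\zeta=u^{1/8},$$
and the even mappings are
$$\Omega_2=z_1\varphi\big(\sqrt{z_2/z_1}\big)^{-12},\quad \Omega_4=z_1\varphi\big(\sqrt{z_1/z_2}\big)^{4},\quad \Omega_6=z_1\varphi\big(\sqrt{z_2/z_1}\big)^{-8}.$$
For $\kappa=10^3$, (4) guarantees an error of at most $10^{-16}$ after $28$ iterations. The three constructions of [4] have factor $\cos^2(\pi/7)\approx0.812$, which asymptotically means about $11$ iterations for each decimal digit.

These figures come from the bounds above, not from simulation. The gain concerns guaranteed accuracy and large $K$; at the modest accuracy needed in the error-rate experiments of [4], a few ordinary iterations already suffice. We have not analysed rounding errors, which move the diagonal off the invariant curve. Nor do we claim a lower total cost than the direct GMD on hardware that can extract $K$th roots.

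## V. Conclusion

Once its mappings may depend on the stage and on the iteration, the IGMD can be made cubically convergent for every dimension and every positive initial diagonal. Each mapping reads two adjacent entries and uses $O(\log K)$ arithmetic operations and square roots. In exact arithmetic, the iteration count is $K+O(K^{2/3})$ plus doubly logarithmic terms in the spread and the accuracy. At high accuracy the leading term $K$ is optimal. For each fixed $K$ that is not a power of two, the doubly logarithmic growth is optimal among mappings of bounded cost.
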